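# EXTRACTING COMPLETE SAMPLES FROM DATA WITH COVARIATE-DEPENDENT TRUNCATION AND CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left truncated and right censored lifetimes are studied on a finite horizon, when they are independent of truncation and censoring only conditionally on a $d$-dimensional covariate. The probabilities of observation, the relative hazard and the covariate density are assumed bounded away from zero and infinity. The observation mechanism and the hazard are unknown, with Hölder exponents $\alpha$ and $\beta$ in the covariate and no smoothness in time. We prove that $n$ records can be converted into an iid sample of lifetimes of size proportional to $n$, with uniformly vanishing total variation error, if and only if $\alpha+\beta>d/2$. Otherwise the largest attainable size is $n^{2(\alpha+\beta)/d}$, up to a logarithmic factor. Above the threshold, every bandwidth selector applied to the extracted sample keeps its complete-data limit law. Strictly below it, uniformly root-$n$ bandwidth selection is impossible.

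*Key words and phrases*: LTRC model, dependent truncation, deficiency, Bernoulli factory, bandwidth selection.

## 1. Introduction

Follow-up studies seldom see every lifetime from beginning to end. Subjects who fail before they could be recruited are lost by left truncation, and those who leave early are right censored. Techniques designed for complete data must then be adapted and analyzed again. Sánchez-Sellero *et al.* (1999) did this for the plug-in bandwidth of a kernel density estimator. Under left truncation and right censoring (LTRC) they recovered the relative rate $n^{-5/14}$ of Sheather and Jones (1991). In their Remark 1 they noted that only the constants had changed, and predicted the same for other selectors.

This prediction can be examined without reference to any particular selector. Suppose that from $n$ records one could compute a sample of size proportional to $n$ that is indistinguishable from a complete one. Then all complete-data procedures would keep their rates at once.

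We ask when this is possible in the situation where the prediction is most doubtful. Sánchez-Sellero *et al.* (1999) take the lifetime to be independent of truncation and censoring, so that the probabilities of observation can be estimated at the root-$n$ rate. In applications, factors such as age or place of residence often act on the lifetime and on its observation alike. These probabilities are then unknown functions of a covariate, and only nonparametric rates are available for them.

To be specific, let the horizon of the study be 1. The lifetime $X$ takes values in $(0,1]$, where 1 stands for survival up to the horizon, and its distribution is denoted by $F$. The entry time $T$ and the censoring time $C$ satisfy $0\le T\le C\le 1$ and may be dependent. Given a covariate $V\in[0,1]^d$, the lifetime is independent of $(T,C)$. With $Y=X\wedge C$ and $\delta=I(X\le C)$, the record $(V,T,Y,\delta)$ is observed only if $T\le Y$. The data are $n$ independent observed records.

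For a class $\mathcal P$ of such models, the error of the best conversion is the deficiency of Le Cam (1964),

$$D(n,m)=\inf\ \sup_{\mathcal P}\ d_{TV}\big(\mathcal L(X_1^*,\ldots,X_m^*),\,F^m\big). \tag{1.1}$$

The infimum is over all randomized procedures that compute $X_1^*,\ldots,X_m^*$ from the records, and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

Let $\alpha$ and $\beta$ be the Hölder exponents, in the covariate, of the observation mechanism and of the hazard. Under the positivity conditions of Section 2, we show that $D(n,m)\to0$ is possible with $m$ proportional to $n$ exactly when $\alpha+\beta>d/2$. In the remaining cases we find the exact exponent of $m$.

If the probabilities of observation were known, rejection sampling would solve the problem. Replacing them by estimates with error $n^{-\alpha/(2\alpha+d)}$ gives a guarantee only for $m=o(n^{2\alpha/(2\alpha+d)})$, which is never linear. Thams *et al.* (2023) transfer tests to a target population by resampling, and with estimated weights their results require at least that $m=o(n^{1/2})$. The general idea of repairing a sample before analyzing it is studied by Canonne *et al.* (2018). Fotakis *et al.* (2022) obtain exact draws from a finite distribution seen through pairwise comparisons. Like us, they combine rejection sampling with the Bernoulli factories of Keane and O'Brien (1994).

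Estimation under covariate-dependent LTRC has been approached through doubly robust equations by Wang *et al.* (2024a, 2024b). Their root-$n$ inference requires a product of two estimation errors to be $o(n^{-1/2})$. At the usual Hölder rates this means $\alpha\beta>d^2/4$. For $\alpha=\beta$ our condition asks for half as much smoothness, and it covers all functionals of $F$ together.

The boundary $\alpha+\beta=d/2$ is known for the estimation of a single mean with missing data and of related functionals. Robins *et al.* (2009) give the lower bound. Estimators are given by Robins *et al.* (2017), Liu *et al.* (2017), Newey and Robins (2018) and McClean *et al.* (2024). From this literature we borrow the principle that projections leave a bias equal to a product of two approximation errors. A sample, however, cannot be selected with the signed corrections used in estimation. Our main lower bound exploits this restriction, and it is stronger by a power of $n$ than the one implied by Robins *et al.* (2009).

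Section 2 contains the extraction procedure and the bounds for (1.1). Section 3 applies them to density estimation and bandwidth selection. All proofs are collected in the Appendix.

## 2. Main results

For a function $g$ on $[0,1]^d$ and $a>0$, let $k=\lceil a\rceil-1$. We write $\|g\|_a$ for the largest of the supremum norms of the derivatives of order at most $k$ and the $(a-k)$-Hölder constants of those of order $k$. Put

$$S(x|v)=P(X\ge x\mid V=v),\qquad G(x|v)=P(T\le x\mid V=v),$$

$$w(x,v)=P(T\le x\le C\mid V=v).$$

For $\alpha,\beta>0$ and $0<\epsilon\le1/4$, the class $\mathcal P=\mathcal P(\alpha,\beta,\epsilon)$ consists of the models of Section 1 that satisfy the following conditions for all $x\in[0,1]$.

(V) The covariate has a density $q$ with $\epsilon\le q\le1/\epsilon$.

(M) $w(x,\cdot)\ge\epsilon$, $\ \|w(x,\cdot)\|_\alpha\le1/\epsilon$ and $\|G(x|\cdot)\|_\alpha\le1/\epsilon$.

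(X) For some nonatomic probability measure $\mu$ on $[0,1]$,

$$S(x|v)=\exp\Big(-\int_0^x\lambda(u,v)\,\mu(du)\Big),$$

where $\lambda(x,\cdot)\ge\epsilon$ and $\|\lambda(x,\cdot)\|_\beta\le1/\epsilon$.

All of $q$, $w$, $G$, $\lambda$ and $\mu$ are unknown. No smoothness is imposed on $q$, or on any function in the time variable. The lower bound in (M) plays the role of Assumption ($\omega$1) of Sánchez-Sellero *et al.* (1999), but it is required on the whole of $[0,1]$. In particular, some subjects enter at the origin and some are followed to the horizon. Throughout,

$$s=\alpha+\beta,\qquad \Delta_n=(n^{-1}\log n)^{s/d}.$$

The ideal procedure would retain an uncensored record with probability proportional to $1/w(Y,V)$. We begin by defining a substitute $W$ for $1/w$.

Fix an integer $\ell\ge1$ and divide $[0,1]^d$ into cubes of side $r$, with $r$ of order $(n^{-1}\log n)^{1/d}$. For a cube $B$ with centre $v_B$, let $P_B$ be the law of an observed record given $V\in B$, and let $E_B$ be its expectation. Let $b(v)$ be the vector of monomials in $(v-v_B)/r$ of degree at most $\ell$, starting with the constant 1. Define

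$$R(x)=E_B\big[b(V)b(V)^\top I(T\le x\le Y)\big],$$

$$N(dx)=E_B\big[b(V)b(V)^\top\delta\, I(Y\in dx,\ Y<1)\big].$$

Let $\tilde b$, $\tilde R$ and $\tilde N$ be the same objects with degree $2\ell$. With $e_1=(1,0,\ldots,0)^\top$, solve the linear equations

$$\theta(x)=e_1+\int_0^x\tilde R(u)^{-1}\tilde N(du)\,\theta(u), \tag{2.1}$$

$$M(x)=E_B\big[b(V)\,\tilde b(V)^\top\theta(T)\big]-\int_0^xN(du)\,R(u)^{-1}M(u), \tag{2.2}$$

and set

$$W(x,v)=b(v)^\top R(x)^{-1}M(x),\qquad v\in B. \tag{2.3}$$

Equation (2.1) approximates $1/S$ by least squares on the risk sets, in the manner of Aalen (1980). The first term in (2.2) uses this approximation to restore the subjects lost by truncation. The vector $M(x)$ then follows the covariate moments of the population alive at time $x$. Finally, (2.3) calibrates the risk set to these moments, in the sense of Deville and Särndal (1992).

The function $W$ depends on the unknown $P_B$. A cube holds only about $\log n$ records, far too few to estimate $W$ accurately. But rejection sampling does not need the value of $W$: it only needs a coin with success probability proportional to $W$. Lemma A.2 produces such a coin exactly, from a number of records with bounded expectation. The procedure is as follows.

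(a) Set aside a small fixed fraction of the records as candidates. Sort the others by cube to form reserves.

(b) Retain each uncensored candidate with probability $\epsilon W(Y,V)/4$. Make the coin from reserve records of its cube that have not been used before.

(c) Return the lifetimes of the first $m$ retained candidates. If a reserve runs out, or fewer than $m$ are retained, return $(1,\ldots,1)$.

The fraction in (a) and the side $r$ are specified in the Appendix.

THEOREM 2.1. *There is a constant $\gamma>0$ which, like the tuning constants of the procedure, depends only on $d$, $\ell$ and $\epsilon$, and for which the following holds. Let $\alpha,\beta\in(0,\ell]$, $n\ge2$ and $m\le\gamma n$. For every model in $\mathcal P(\alpha,\beta,\epsilon)$ there is a distribution $F_n$ such that*

$$\sup_x\Big|\frac{dF_n}{dF}(x)-1\Big|\le A\Delta_n,\qquad d_{TV}\big(\mathcal L(X_1^*,\ldots,X_m^*),F_n^m\big)\le An^{-2}, \tag{2.4}$$

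*where $A$ depends only on $d,\ell,\epsilon,\alpha,\beta$. Consequently,*

$$D(n,m)\le A\big(m^{1/2}\Delta_n+n^{-2}\big). \tag{2.5}$$

The exponents $\alpha$ and $\beta$ need not be known, apart from the upper bound $\ell$. They enter only through their sum, so a smooth hazard makes up for a rough mechanism, and conversely.

The next theorem shows that the power of $n$ in (2.5) cannot be improved when $s\le d/2$. It applies to all procedures, including those that return values not present in the data. Let $\Phi$ be the standard normal distribution function.

THEOREM 2.2. (i) *If $s\le d/2$, there is a constant $c>0$ such that, for every $t>0$,*

$$\liminf_{n\to\infty}D\big(n,\lfloor tn^{2s/d}\rfloor\big)\ge2\Phi(ct^{1/2})-1.$$

(ii) *For every $s$, $D(n,3n)\to1$.*

*Both statements remain true if $\mathcal P$ is restricted to models without truncation $(T=0)$, or to models without censoring $(C=1)$.*

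Since $D(n,m)$ is nondecreasing in $m$, the two theorems give the following answer.

COROLLARY 2.1. *For the class $\mathcal P(\alpha,\beta,\epsilon)$, there is a $t>0$ with $D(n,\lfloor tn\rfloor)\to0$ if and only if $\alpha+\beta>d/2$. If $s=\alpha+\beta\le d/2$, then*

$$D(n,m)\to0\quad\text{when}\quad m=o\big((n/\log n)^{2s/d}\big),$$

$$D(n,m)\to1\quad\text{when}\quad m/n^{2s/d}\to\infty.$$

*Remark* 1. Censoring at the origin produces a missing data model. For $s<d/2$, Robins *et al.* (2009) show that a mean in such a model cannot be estimated faster than $n^{-2s/(2s+d)}$. That argument excludes sample sizes of larger order than $n^{4s/(2s+d)}$, whereas the correct exponent is the smaller number $2s/d$.

The proof of Theorem 2.2 works differently. It lets the mechanism and the hazard fluctuate together, on a scale slightly finer than the spacing of the covariates. Given the data, every observed failure then carries a hidden bias of the same sign, and no choice among the failures can remove it.

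*Remark* 2. The covariates of the retained candidates may be returned with their lifetimes. The proof of Theorem 2.1 shows that (2.4) then holds for the joint law of $(X,V)$, with $\alpha$ in place of $s$. Thus complete-data regression methods transfer as well when $\alpha>d/2$. We do not claim that this condition is necessary.

*Remark* 3. The fraction $\gamma$ supplied by the proof is small, so the results concern rates and not efficiency. The best fraction is left open, as is the need for the logarithm in Corollary 2.1.

## 3. An application to bandwidth selection

In this section the model belongs to $\mathcal P(\alpha,\beta,\epsilon)$ with $\alpha,\beta\le\ell$, and $m=\lfloor\gamma n\rfloor$.

Suppose first that $s>d/2$. Total variation does not increase when a statistic is applied. Hence every statement of convergence in law or in probability that holds for an iid sample of size $m$ from $F$ also holds for the extracted sample. Whenever their complete-data hypotheses are met, this includes the results on cross-validation (Stone (1984)), plug-in rules (Sheather and Jones (1991)), the smoothed bootstrap (Cao (1993)) and root-$n$ selectors (Jones *et al.* (1991)).

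The same argument gives root-$n$ confidence bands for $F$ that involve no estimated variance. If $F_m^*$ is the empirical distribution function of the extracted sample, the inequality of Massart (1990) yields

$$P\Big(m^{1/2}\sup_x|F_m^*(x)-F(x)|>u\Big)\le2e^{-2u^2}+o(1),$$

uniformly over $\mathcal P$.

Less smoothness is enough for the density estimator itself. Assume that $F$ has a density $f$ on $(0,1)$. Let $K$ be a bounded symmetric probability density with compact support, and put $c_K=\int K^2$ and $d_K=\int u^2K(u)du$. Let $\omega\ge0$ be a continuous weight function, not identically zero, with compact support in $(0,1)$. Define

$$\hat f_h(x)=\frac1{mh}\sum_{i=1}^mK\Big(\frac{x-X_i^*}{h}\Big),\qquad MISE(h)=E\int(\hat f_h-f)^2\omega.$$

THEOREM 3.1. *If $f$ is twice continuously differentiable on $(0,1)$, $h\to0$ and $nh\to\infty$, then*

$$MISE(h)=\frac14d_K^2h^4\int(f'')^2\omega+\frac{c_K}{mh}\int f\omega+o\big(h^4+(nh)^{-1}\big)+O\big(h^2\Delta_n+\Delta_n^2\big).$$

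When $s>2d/5$, the last term is negligible for $h$ of order $n^{-1/5}$, and the complete-data rate $n^{-4/5}$ is attained. If $\int(f'')^2\omega>0$, the dominant terms are minimized at $c(f)m^{-1/5}$, where

$$c(f)=\Big[c_K\int f\omega\Big/\Big(d_K^2\int(f'')^2\omega\Big)\Big]^{1/5}.$$

The distributions used in Theorem 2.2 are very irregular in time. Our last result shows that below the threshold some complete-data rates are lost even for analytic densities. Its proof adapts the construction of Robins *et al.* (2009).

THEOREM 3.2. *Let $s<d/2$. Let $\mathcal P_0$ consist of the models in $\mathcal P$ whose marginal density on $(0,1)$ is*

$$f_\vartheta(x)=\tfrac12+\tfrac18(1+\vartheta)\cos2\pi x$$

*for some $|\vartheta|\le1/2$. There is a $c'>0$ such that every sequence of estimators $\hat c_n$ based on the records satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_0}\ P\Big(\Big|\frac{\hat c_n}{c(f)}-1\Big|>c'n^{-2s/(2s+d)}\Big)\ge\frac14.$$

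Thus no selector is uniformly root-$n$ consistent when $s<d/2$. When $s<5d/18$, none attains even the rate $n^{-5/14}$ uniformly.

## Appendix: Proofs

The letter $A$ denotes constants depending only on $d,\ell,\epsilon,\alpha,\beta$, whose value may change from line to line. We use three standard facts about Hölder norms:

- $\|g_1g_2\|_a\le A\|g_1\|_a\|g_2\|_a$.
- A bound on the norm is preserved, up to constants, under composition with a fixed smooth function.
- The Taylor polynomial of $g$ at $v_B$ of degree $\lceil a\rceil-1$ has norm at most $A\|g\|_a$, and differs from $g$ on $B$ by at most $Ar^a\|g\|_a$.

In particular, $S$, $1/S$ and $\lambda/S$ have bounded $\beta$-norms in $v$, while $1/w$ and $(1-G)/w$ have bounded $\alpha$-norms. Also $S\ge e^{-1/\epsilon}$. A subscript indicates the time argument, as in $w_x=w(x,\cdot)$.

For a cube $B$, put

$$p_B=\int_Bq(v)P(T\le X\mid V=v)\,dv,\qquad\langle g\rangle=p_B^{-1}\int_Bg(v)q(v)\,dv.$$

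Since $P(T\le X\mid V=v)\ge w(0,v)\ge\epsilon$, we have $\epsilon^2r^d\le p_B\le r^d/\epsilon$. The sum of the $p_B$ is $p=P(T\le X)\le1$. Conditional independence gives

$$R(x)=\langle bb^\top w_xS_x\rangle,\qquad N(dx)=\langle bb^\top\lambda_xw_xS_x\rangle\,\mu(dx), \tag{A.1}$$

and, for bounded $g$,

$$E_B\,g(T,V)=\Big\langle\int g(t,\cdot)\,S(t|\cdot)\,G(dt|\cdot)\Big\rangle. \tag{A.2}$$

Compare (A.1) with the Gram matrix of the monomials on a unit cube. This shows that the eigenvalues of $R(x)$, and likewise of $\tilde R(x)$, lie between two positive constants depending only on $d,\ell,\epsilon$. Hence (2.1) and (2.2) have unique bounded solutions, given by their Peano series (Gill and Johansen (1990)). They are continuous because $\mu$ has no atoms.

The first lemma shows that $W$ has a pointwise error of order $r^\alpha$, but an error of order only $r^{\alpha+\beta}$ against smooth functions.

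LEMMA A.1. *Let $e_x=(W_xw_x-1)S_x$. For every cube $B$, every $x\in[0,1]$ and every $g$,*

$$\sup_B|e_x|\le Ar^\alpha,\qquad|\langle ge_x\rangle|\le Ar^{\alpha+\beta}\|g\|_\beta.$$

PROOF OF LEMMA A.1. Supremum norms are taken over $B$. Let

$$\Pi_xg=b^\top R(x)^{-1}\langle b\,g\,w_xS_x\rangle.$$

This is the orthogonal projection onto polynomials of degree at most $\ell$ for the inner product $\langle g_1g_2w_xS_x\rangle$. Let $\tilde\Pi_x$ be its analogue for degree $2\ell$. Both projections are uniformly bounded in the supremum norm. Their errors are therefore at most a constant times the error of the best uniform polynomial approximation.

We first study $M(0)$. By (2.1) and (A.1), the function $U_x=\tilde b^\top\theta(x)$ satisfies

$$U_x=1+\int_0^x\tilde\Pi_u(\lambda_uU_u)\,\mu(du).$$

Subtracting $S_x^{-1}=1+\int_0^x\lambda_uS_u^{-1}\mu(du)$ gives

$$U_x-S_x^{-1}=\int_0^x\Big[\tilde\Pi_u\big(\lambda_u(U_u-S_u^{-1})\big)+(\tilde\Pi_u-1)(\lambda_uS_u^{-1})\Big]\mu(du).$$

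The second term of the integrand is $O(r^\beta)$. Gronwall's inequality then yields $\|U_x-S_x^{-1}\|_\infty\le Ar^\beta$. It follows that the residual

$$\zeta_u=(\tilde\Pi_u-1)(\lambda_uU_u)$$

satisfies $\|\zeta_u\|_\infty\le Ar^\beta$. Moreover, $\langle g_0\zeta_uw_uS_u\rangle=0$ for every polynomial $g_0$ of degree at most $2\ell$.

By the product rule, $U_tS_t-1=\int_0^tS_u\zeta_u\,\mu(du)$. Using (A.2) and Fubini's theorem,

$$M(0)-\langle b\rangle=\int_0^1\Big\langle b\,\frac{1-G_u}{w_u}\,\zeta_u\,w_uS_u\Big\rangle\mu(du).$$

Each coordinate of $b(1-G_u)/w_u$ is within $Ar^\alpha$ of a polynomial of degree at most $2\ell$. Subtracting this polynomial does not change the integrand, so

$$|M(0)-\langle b\rangle|\le Ar^{\alpha+\beta}. \tag{A.3}$$

We now follow the error through time. By (2.3) and (A.1),

$$M(x)=\langle bW_xw_xS_x\rangle,\qquad N(du)R(u)^{-1}M(u)=\langle b\lambda_uW_uw_uS_u\rangle\,\mu(du).$$

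Subtract the identity $\langle bS_x\rangle=\langle b\rangle-\int_0^x\langle b\lambda_uS_u\rangle\mu(du)$ from (2.2) to obtain

$$\langle be_x\rangle=M(0)-\langle b\rangle-\int_0^x\langle b\lambda_ue_u\rangle\,\mu(du). \tag{A.4}$$

On the other hand, $W_x-\Pi_x(1/w_x)=b^\top R(x)^{-1}\langle be_x\rangle$, and $\Pi_x(1/w_x)$ is within $Ar^\alpha$ of $1/w_x$. Together with (A.3) and (A.4), this gives

$$\|e_x\|_\infty\le Ar^\alpha+A|\langle be_x\rangle|\le Ar^\alpha+A\int_0^x\|e_u\|_\infty\,\mu(du).$$

Gronwall's inequality proves the first assertion.

For the second, put $H(x)=\sup\{|\langle ge_x\rangle|:\|g\|_\beta\le1\}$. If $\|g\|_\beta\le1$, its Taylor polynomial has the form $g_0=a^\top b$, where

$$|a|\le A,\qquad\|g-g_0\|_\infty\le Ar^\beta,\qquad\|g_0\lambda_u\|_\beta\le A.$$

The first assertion gives $|\langle(g-g_0)e_x\rangle|\le Ar^{\alpha+\beta}$. Multiplying (A.4) by $a^\top$ and using (A.3), we find

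$$H(x)\le Ar^{\alpha+\beta}+A\int_0^xH(u)\,\mu(du).$$

A last application of Gronwall's inequality completes the proof. □

Since $1\le1/w\le1/\epsilon$, the lemma implies that, for $r$ small enough,

$$1/2\le W\le2/\epsilon. \tag{A.5}$$

The next lemma uses Theorem 2 of Nacu and Peres (2005), which reads as follows. Let $I\subset(0,1)$ be a closed interval and let $\varphi:I\to(0,1)$ be real analytic. Then there is an algorithm which, for every $u\in I$, turns independent tosses of a coin with unknown success probability $u$ into one toss with success probability $\varphi(u)$, and the number of tosses used has an exponential tail.

The tail bound can be taken uniform on $I$. Indeed, changing $u$ to $u'$ multiplies the probability of a string of $k$ tosses by at most $\max\{u'/u,(1-u')/(1-u)\}^k$, and $I$ is compact.

LEMMA A.2. *There are a sequential algorithm and a constant $A_1\ge2$, both depending only on $d,\ell,\epsilon$, with the following property. Suppose that* (A.5) *holds. Given $B$, a point $(x,v)\in[0,1]\times B$ and independent records from $P_B$, the algorithm returns a Bernoulli variable with mean $\epsilon W(x,v)/4$. The number $\tau$ of records it reads satisfies $E\exp(\tau/A_1)\le2$.*

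PROOF OF LEMMA A.2. Consider a quantity depending on $P_B$ and on known arguments such as $(x,v)$. Call it *accessible* if some sequential algorithm returns a bounded unbiased estimate of it, after reading a number of records with an exponential tail. The bound and the tail constants may depend only on $d,\ell,\epsilon$. Vectors and matrices are treated entry by entry. Each call to an algorithm reads fresh records.

Exponential tails survive when algorithms are nested. Suppose the number of calls has an exponential tail, and the cost $\tau_i$ of each call satisfies $E(e^{\tau_i/a}\mid\text{past})\le2$. Then

$$P(\text{total cost}>k)\le P(\text{more than }\eta k\text{ calls})+2^{\eta k}e^{-k/a},$$

and it suffices to choose $\eta$ small. We have the following three rules.

1. The $P_B$-expectation of a known bounded function is accessible. So is the $P_B$-expectation of an accessible quantity that has a record among its arguments: draw the record and run the algorithm.

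2. Sums and products of accessible quantities are accessible, by independent runs.

3. Suppose that $z$ is accessible and lies in a fixed compact interval, on which $\varphi$ is real analytic with values in $(0,1)$. Then $\varphi(z)$ is accessible, with a Bernoulli estimate. To see this, choose $a$ so that $[-a,a]$ contains both the interval and the estimate $\hat z$. A coin tossed with probability $1/2+\hat z/(4a)$ has overall success probability $1/2+z/(4a)\in[1/4,3/4]$. Apply the theorem of Nacu and Peres to independent copies of this coin.

By rules 1 and 2, the determinant and the adjugate of $R(x)$ are accessible. The determinant lies in a known compact subinterval of $(0,\infty)$. Rule 3, applied to a small multiple of $1/z$, shows that $R(x)^{-1}$ is accessible. The same holds for $\tilde R(x)^{-1}$.

For a record $O=(V,T,Y,\delta)$, put

$$Q(O)=\delta\,I(Y\le x,\ Y<1)\,\tilde R(Y)^{-1}\tilde b(V)\tilde b(V)^\top.$$

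The Peano series of (2.1) can be written as

$$\theta(x)=\sum_{k\ge0}\frac1{k!}\,E_B\big[Q(O_{(k)})\cdots Q(O_{(1)})\big]e_1,$$

where $O_{(1)},\ldots,O_{(k)}$ are $k$ independent records sorted by increasing $Y$. Ties between records with $Q\ne0$ have probability zero.

Replace each $\tilde R(Y)^{-1}$ by a bounded unbiased estimate from a separate run. Every factor then has operator norm at most a known constant $a$. Draw $k$ from the Poisson distribution with mean $a$, and return $e^aa^{-k}$ times the estimated product applied to $e_1$. This is the Poisson estimator used by Beskos *et al.* (2006). It is unbiased for $\theta(x)$ and has norm at most $e^a$, so $\theta(x)$ is accessible.

Rules 1 and 2 now show that $M(0)$ is accessible. The matrix that carries $M(0)$ to $M(x)$ has a Peano series of the same form, with factors

$$-\delta\,I(Y\le x,\ Y<1)\,b(V)b(V)^\top R(Y)^{-1},$$

and is accessible for the same reason. By rule 2, so is $W(x,v)$. Finally, apply rule 3 with $\varphi(z)=\epsilon z/4$ on $[1/2,2/\epsilon]$. The resulting cost has a uniform exponential tail, which gives the stated bound for $A_1$ large enough. □

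PROOF OF THEOREM 2.1. Take the first $n_1=\lfloor n/(8A_1)\rfloor$ records as candidates. Let $1/r$ be the largest integer such that

$$\epsilon^2nr^d\ge24A_1\log n,$$

and put $\gamma=\epsilon/(128A_1)$. We may assume that $n$ is large, since otherwise (2.4) holds for any output with $F_n=F$ and a large $A$. Then $r$ is well defined, (A.5) holds, $r^s\le A\Delta_n$, and there are at most $n$ cubes.

Given the cubes into which the reserve records fall, those in $B$ are iid with law $P_B$. Prolong each reserve to an infinite sequence by fictitious independent records from $P_B$. The resulting sequences are iid, and they are independent of each other and of the candidates. Run the procedure on these sequences. Since no record is read twice, the candidates, together with their coins and costs, are iid.

By Lemma A.2, the probability that a candidate is retained with $(Y,V)\in dx\times dv$ is

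$$\frac{\epsilon}{4p}\,W(x,v)\,w(x,v)\,F(dx|v)\,q(v)\,dv. \tag{A.6}$$

Here $F(dx|v)$ equals $\lambda(x,v)S(x|v)\mu(dx)$ on $(0,1)$ and has mass $S(1|v)$ at 1. The $x$-marginal of (A.6) therefore has density $(\epsilon/4p)(1+\chi(x))$ with respect to $F$, where

$$\chi(x)=\frac{\int\lambda_xe_xq}{\int\lambda_xS_xq}\quad(x<1),\qquad\chi(1)=\frac{\int e(1,v)q(v)\,dv}{\int S(1|v)q(v)\,dv}.$$

The denominators are at least $\epsilon e^{-1/\epsilon}$. Apply Lemma A.1 on each cube with $g=\lambda_x$ or $g=1$, multiply by $p_B$ and add. This gives $\sup|\chi|\le Ar^s$.

The retained lifetimes are thus iid with a law $F_n$ that satisfies the first part of (2.4). Since $Ww=1+O(r^\alpha)$, formula (A.6) also gives the bound in Remark 2. A candidate is retained with probability at least $\epsilon/8$. Hence, by Chernoff's bound, at least $\gamma n$ are retained except with probability $e^{-n/A}$.

It remains to show that fictitious records are rarely needed. Let $\bar p_B=p_B/p\ge\epsilon^2r^d$, and let $\tau_B$ be the total number of records read in $B$. By Lemma A.2,

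$$E\exp(\tau_B/A_1)\le(1+\bar p_B)^{n_1}\le\exp\big(n\bar p_B/(8A_1)\big).$$

Markov's inequality gives

$$P(\tau_B>n\bar p_B/4)\le\exp\big(-n\bar p_B/(8A_1)\big)\le n^{-3}.$$

The size of the real reserve of $B$ is binomial with mean at least $n\bar p_B/2$. It falls below $n\bar p_B/4$ with probability at most $\exp(-n\bar p_B/16)\le n^{-3}$. Summing over the cubes, the real and the prolonged runs agree except with probability $2n^{-2}$. This proves (2.4).

Finally,

$$d_{TV}(F_n^m,F^m)^2\le m\int\big(\sqrt{dF_n/dF}-1\big)^2dF\le A^2m\Delta_n^2,$$

which gives (2.5). □

PROOF OF THEOREM 2.2. We put a prior on $\mathcal P$ and define a set $\Gamma\subset[0,1]^m$ depending on the model. For any procedure, the prior average of

$$F^m(\Gamma)-P\big((X_1^*,\ldots,X_m^*)\in\Gamma\big) \tag{A.7}$$

is a lower bound for its maximal error. In both parts of the theorem, $m\to\infty$ and $m=O(n)$.

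*The prior.* Let $\nu=4^{-d}/40$ and $r=1/\lceil(n/\nu)^{1/d}\rceil$, so that $nr^d\le\nu$ and $nr^d\to\nu$. Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\psi(v-j)^2=1$. For $j\in\{0,\ldots,1/r\}^d$ put $\psi_j(v)=\psi(v/r-j)$. On $[0,1]^d$,

$$\sum_j\psi_j^2=1,\qquad\sum_j\psi_j\le2^d.$$

With independent symmetric signs $\xi_j$ and a small constant $\eta>0$, define

$$Z=\sum_j\xi_j\psi_j,\qquad\rho_1=\eta r^\alpha,\qquad\rho_2=\eta r^\beta,$$

$$q=\frac{1+e^{\rho_1Z}}{\int(1+e^{\rho_1Z})},\qquad\pi=\frac{e^{\rho_1Z}}{1+e^{\rho_1Z}}.$$

Given $V=v$, let $(T,C)=(0,1)$ with probability $\pi(v)$, and call the resulting record *full*. Otherwise let $(T,C)=(0,0)$ in the version without truncation, and $(T,C)=(1,1)$ in the version without censoring. Call such a record *empty*.

For the lifetime we use a hidden random support, a device also used by Axelrod *et al.* (2020). Let $L=2n^3$ and divide $[0,1)$ into $L^2$ equal intervals. Uniformly at random, and independently of $\xi$, label $L/2$ of them $+1$ and another $L/2$ of them $-1$. Let $\sigma(x)$ be the label at $x$, with $\sigma=0$ on unlabelled intervals and at 1. Let $\mu$ be uniform on the labelled intervals. The law $F(\cdot|v)$ has mass $1/2$ at 1, and

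$$F(dx|v)=\tfrac12\big(1+\rho_2Z(v)\sigma(x)\big)\mu(dx),\qquad x<1.$$

Its relative hazard is

$$\lambda(x,v)=\frac{1+\rho_2Z(v)\sigma(x)}{2-\mu[0,x]-\rho_2Z(v)\int_0^x\sigma\,d\mu}.$$

We have $\|\rho_1Z\|_\alpha\le A\eta$ and $\|\rho_2Z\|_\beta\le A\eta$. Since $\epsilon\le1/4$, all these models belong to $\mathcal P$ when $\eta$ is small. We also take $\eta$ so small that $1/2\le e^{\rho_1Z}\le2$.

*The posterior.* Let $c_0=1$ in the version without truncation and $c_0=1/2$ in the other, and put $\mathcal N(\xi)=c_0+\int e^{\rho_1Z}$. Empty records have law $c_0\,dv/\mathcal N(\xi)$. Full records have law $e^{\rho_1Z(v)}F(dx|v)\,dv/\mathcal N(\xi)$.

A *failure* is a full record with $X_i<1$, and an interval containing a failure is *occupied*. Let $\mathcal A$ be the event that the failures lie in distinct intervals and that the support of each $\psi_j$ contains at most $\log n$ of the $V_i$. The first requirement fails with probability at most $n^2/L$. The second fails with probability at most $An(A/\log n)^{\log n}$. Hence $P(\mathcal A)\to1$.

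Fix data in $\mathcal A$, with $k$ failures. By symmetry, an unoccupied interval is labelled with posterior probability

$$(L-k)/(L^2-k)\le1/L. \tag{A.8}$$

The prior probability that $k$ given intervals carry prescribed labels, $k_+$ positive and $k_-$ negative, is $(L/2)_{k_+}(L/2)_{k_-}/(L^2)_k$ in falling factorial notation. Up to a factor $1+O(n^2/L)$, it does not depend on the labels. Up to the same factor, the posterior of $\xi$ and of the labels of the failures is therefore proportional to

$$\mathcal N(\xi)^{-n}\prod_{\text{full}}e^{\rho_1Z(V_i)}\prod_{\text{failures}}\big(1+\rho_2Z(V_i)\sigma(X_i)\big). \tag{A.9}$$

We may use (A.9) as the posterior, at a cost of $O(1/n)$ in total variation. Under it, given $\xi$, the labels $\sigma(X_i)$ are independent signs with means $\rho_2Z(V_i)$. Summing over the labels removes the last product and leaves the posterior of $\xi$.

Changing one sign $\xi_j$ changes $\mathcal N(\xi)\ge1$ by at most $2^{d+2}\rho_1r^d$. The posterior mean of $\xi_j$, given all the other $\xi_{j'}$, is thus at least

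$$\kappa_j=\tanh\Big(\rho_1\Big[\sum_{\text{full}}\psi_j(V_i)-2^{d+1}\nu\Big]\Big).$$

The same bound holds given any subset of the other signs. Revealing the signs one at a time, we can couple them with independent signs $\xi_j'$ of means $\kappa_j$ so that $\xi_j\ge\xi_j'$ for all $j$.

Now take any full record $i$, and keep only its own term in the sum defining $\kappa_j$. For large $n$,

$$\sum_j\psi_j(V_i)\kappa_j\ge\rho_1\big(1-2^{2d+1}\nu\big)-A\rho_1^3\ge0.9\,\rho_1. \tag{A.10}$$

*Proof of* (ii). Let $\Gamma_0$ be the set of $(x_1,\ldots,x_m)$ whose coordinates below 1 lie in distinct labelled intervals, and whose number of such coordinates is within $m^{2/3}$ of $m/2$. Since $m^2/L\to0$, we have $F^m(\Gamma_0)\to1$.

The output of a procedure is conditionally independent of the model, given the data. By (A.8), it meets a labelled unoccupied interval with probability at most $m/L+o(1)$. Outside this event, an output in $\Gamma_0$ must use $m/2+O(m^{2/3})$ distinct occupied intervals. For $m=3n$ and large $n$ this is impossible. Taking $\Gamma=\Gamma_0$ in (A.7) proves (ii).

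*Proof of* (i). Let $m=\lfloor tn^{2s/d}\rfloor$, and put

$$z=\lim_{n\to\infty}\rho_1\rho_2(m/2)^{1/2}=\eta^2\nu^{s/d}(t/2)^{1/2}.$$

Let $\Gamma$ be the subset of $\Gamma_0$ on which

$$\Sigma:=(m/2)^{-1/2}\sum_{i=1}^m\sigma(x_i)\le0.7z.$$

Under $F$, the variable $\sigma(X)$ has mean $\frac12\rho_2\int Zq$ and second moment $1/2$. Under the prior, $\int Z=O_p(r^{d/2})$, which is $o_p(\rho_1)$ because $\alpha<d/2$. Also $\int Z^2=1+o_p(1)$, since $EZ(v)^2=1$ and the values of $Z$ at two points more than $2r$ apart in the maximum norm are independent. Therefore

$$\int Zq=\frac{2\int Z+\rho_1\int Z^2+O(\rho_1^2)}{2+O(\rho_1)}=\rho_1\big(\tfrac12+o_p(1)\big).$$

By the Berry–Esseen theorem, $\Sigma$ is asymptotically $N(z/2,1)$ under $F^m$. The prior average of $F^m(\Gamma)$ thus tends to $\Phi(0.2z)$.

For the procedure, condition on data in $\mathcal A$ and on the output. As in (ii), we need only consider outputs whose coordinates below 1 lie in distinct occupied intervals. These correspond to a set $\mathcal I$ of failures with $|\mathcal I|=m/2+O(m^{2/3})$.

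Put $a_j=\sum_{i\in\mathcal I}\psi_j(V_i)\ge0$. In the coupling above,

$$\sum_{i\in\mathcal I}Z(V_i)=\sum_ja_j\xi_j\ge\sum_ja_j\xi_j'.$$

By (A.10), the last sum has mean at least $0.9\rho_1|\mathcal I|$. On $\mathcal A$, its variance is at most $\sum_ja_j^2\le2^d|\mathcal I|\log n$. Since $\rho_2^2\log n\to0$, Chebyshev's inequality gives

$$(m/2)^{-1/2}\rho_2\sum_{i\in\mathcal I}Z(V_i)\ge0.9z-o_p(1), \tag{A.11}$$

uniformly over the data and outputs under consideration.

Given $\xi$ as well, $\Sigma$ is a normalized sum of independent signs. Its mean is the left side of (A.11) and its variance is $1+o(1)$. By the Berry–Esseen theorem, the output belongs to $\Gamma$ with probability at most $\Phi(-0.2z)+o(1)$, uniformly over procedures.

The prior average of (A.7) is therefore at least $2\Phi(0.2z)-1-o(1)$. This proves (i). □

PROOF OF THEOREM 3.1. The weighted integrated squared error of $\hat f_h$ is $O(1/h)$ for every sample. By (2.4), replacing the extracted sample by an iid sample from $F_n$ changes $MISE(h)$ by $O(n^{-2}h^{-1})$.

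On $(0,1)$ the law $F_n$ has density $f(x)(1+O(\Delta_n))$. For a sample from $F_n$ we therefore have, uniformly on the support of $\omega$,

$$E\hat f_h-f=\tfrac12d_Kh^2f''+o(h^2)+O(\Delta_n),\qquad\operatorname{Var}\hat f_h=(mh)^{-1}\big(c_Kf+o(1)\big).$$

The result follows by squaring the bias, adding the variance and integrating against $\omega$. □

PROOF OF THEOREM 3.2. Let $r=1/\lceil n^{2/(2s+d)}\rceil$. Then $nr^d\le1$, because $s<d/2$. Choose a smooth nonzero $\psi$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_j$ be its rescaled copies on the cubes of side $r$, and define $Z$, $\rho_1$ and $\rho_2$ from these as in the proof of Theorem 2.2.

Take $q=1+\rho_1Z/2$ and $T=0$. Given $V=v$, let $C=1$ with probability $1/(2+\rho_1Z(v))$, and let $C=0$ otherwise. Let $F_0$ have density $f_0$ on $(0,1)$ and mass $1/2$ at 1. Put $y(x)=\cos(2\pi x)/(8f_0(x))$ for $x<1$, and $y(1)=0$. For $\sigma=\pm1$, set

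$$F(dx|v)=\big(1+\sigma\rho_2Z(v)y(x)\big)F_0(dx).$$

For small $\eta$ these models belong to $\mathcal P_0$, with $\mu$ the Lebesgue measure. Whatever the signs $\xi$, the marginal density is $f_{\sigma\vartheta_n}$, where $\vartheta_n=\frac12\rho_1\rho_2\int\psi^2$. This is of exact order $n^{-2s/(2s+d)}$.

The derivative of $5\log c(f_\vartheta)$ at $\vartheta=0$ equals $\int yf_0\omega/\int f_0\omega-2$. It is not zero, since $|y|\le1/3$. Hence the values of $c(f)$ for $\sigma=1$ and $\sigma=-1$ differ by an amount of exact order $\vartheta_n$. It suffices to show that the corresponding laws of the data, averaged over $\xi$, are within $1/2$ in total variation.

A record falls in each cube with probability $r^d$, for all $\xi$ and $\sigma$. Given the cubes of the records, different cubes are independent under both mixtures. Relative to the model with $Z=0$, a censored record in cube $j$ has density $1+\rho_1\xi_j\psi_j(V)$. An uncensored one has density $1+\sigma\rho_2\xi_j\psi_j(V)y(X)$.

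Consider a cube with $k_0$ censored and $k_1$ uncensored records, and put $k=k_0+k_1$. Write the two products of densities as $E_0+\xi_jO_0$ and $E_1+\sigma\xi_jO_1$, separating their even and odd parts in $\xi_j$. Then

$$O_0/E_0=\tanh\Big(\sum_{\text{censored}}\operatorname{artanh}\big(\rho_1\psi_j(V_i)\big)\Big),$$

so $|O_0|\le k_0\rho_1E_0$. In the same way $|O_1|\le k_1\rho_2E_1$.

Averaging over $\xi_j$ gives the density $E_0E_1(1+\sigma u)$, with $|u|\le k(k-1)\rho_1\rho_2$. The function $E_0E_1$ integrates to 1, being the average of the two densities. Moreover, $(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2$.

Since $k$ is binomial with mean $nr^d\le1$, the squared Hellinger distance between the two mixtures is at most

$$2\rho_1^2\rho_2^2\,r^{-d}\,E\big[k^2(k-1)^2\big]\le A\eta^4n^2r^{2s+d}\le A\eta^4.$$

For $\eta$ small, the total variation distance is at most $1/2$. Every test between the two mixtures then errs with probability at least $1/4$ under one of them, which proves the theorem. □
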